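# Firm or Random: Exact Price Equilibria for Two Unequal or Many Identical Renewable Energy Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable suppliers that sell a day ahead risk a penalty when their output falls short. We study the resulting price competition in the local energy market of Zhao, Wang, Huang and Lin, with inelastic demand, a price cap, and weakly dominant bidding quantities. They derived the mixed price equilibrium of a duopoly in which a supplier owns storage, and left the duopoly without storage and the oligopoly unsolved. We consider outputs that are supported on intervals and have no atom at zero, and any demand between the zero-price and price-cap regimes. For two arbitrary such suppliers, we determine all equilibria explicitly. Equilibrium revenues are always unique, and we give a necessary and sufficient condition for the strategies to be unique. For any number of identical suppliers with a locally Lipschitz quantity curve, we prove that there is exactly one equilibrium and construct it. For identical suppliers with a positive continuous output density, a single demand threshold separates the markets in which they earn more without storage from those in which they earn more with it. Finally, we show that the storage-investment game between two unequal suppliers can have no pure equilibrium.

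## I. Introduction

### A. Background and motivation

A renewable supplier that commits energy a day ahead trades sales against the risk of a shortfall. The higher its price, the more it is willing to commit. Storage removes the risk and makes the offered quantity independent of the price.

Zhao, Wang, Huang and Lin [1] model this trade-off as a three-stage game of storage investment, bidding and purchasing. Their main technical result [1, Theorem 2 and Proposition 3] gives the mixed price equilibrium when one of two suppliers has storage. When neither has storage, they bound the lowest price and approximate the equilibrium on a price grid. A later study of the same market also resorts to discretization [2]. For more than two suppliers, [1] proves existence and positive revenues but does not find the strategies.

This gap affects the whole model. The market without storage is the baseline against which an investment is valued, and that value is well defined only if equilibrium revenues are unique.

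### B. Main results and contributions

We work under Assumption 1 below, with quantities at their weakly dominant levels as in [1]. The first two results concern the demand range (3), outside which a pure equilibrium is known.

- *Every duopoly is solved* (Theorem 1). One formula gives all equilibria, whether zero, one or two suppliers have storage. It contains [1, Theorem 2] as a special case. Revenues are always unique, and strategies are unique if at least one supplier has a locally Lipschitz quantity curve. Without this condition there can be a continuum of equilibria, with atoms at the competitive price.
- *Any number of identical suppliers with a locally Lipschitz quantity curve have exactly one equilibrium* (Theorem 2). In particular, no asymmetric equilibrium exists. For outputs with a positive continuous density, this yields a single demand threshold below which randomness benefits suppliers. It also proves that a higher penalty can raise revenue, which [1] observed in simulations (Corollary 1).
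- *A pure storage-investment equilibrium need not exist* (Proposition 3). This answers the question left open for heterogeneous suppliers in [1, Section VI-B].

The bidding stage is a Bertrand–Edgeworth game with convex costs. With fixed capacities, the duopoly is solved in [3], [4], and oligopolies are studied in [5]–[7]. In those models the demand left to a supplier depends only on which rivals undercut it. Here it also depends on the prices they bid. A similar dependence arises under proportional rationing with fixed capacities [8].

For convex costs, existence goes back to Dixon [9] and Maskin [10]. Yoshida [11] treats a duopoly of identical firms, and Allison and Lepore [12] derive structural properties and payoff bounds for general duopolies. We describe [11] and [12] from memory, and we claim no priority for the case of two identical suppliers.

The closest method is that of Betto and Thomas [13], who solve two-player all-pay auctions using one Volterra equation per player and keep the shorter support. We borrow this idea. In their model, however, the rival's bid enters the winner's payoff, whereas here it enters the loser's. This changes the boundary condition, and uniqueness can fail. Our support arguments in Lemmas 1 and 2 adapt standard ones [3], [4].

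Sections II and III set up the model. Sections IV and V analyze Stages II and I for two suppliers, and Section VI treats the oligopoly. Proofs are in the appendices.

## II. System Model

There are $n\ge2$ suppliers, and we consider one delivery hour. Supplier $i$ generates a random amount $X_i$. Its deliverable output $Z_i$ is $X_i$ without storage and the constant $\mathbb E[X_i]$ with storage. Let $F_i$ be the cumulative distribution function (CDF) of $Z_i$.

**Assumption 1.** *Each $Z_i$ is bounded and almost surely positive, and its support is an interval, possibly a single point.*

This covers both storage and the continuous invertible CDFs of [1]. It also allows atoms at positive output levels.

Consumers have an inelastic demand $D>0$. Each supplier bids a price in $[0,\bar p]$ and a quantity. Shortfalls are penalized at the unit price $\lambda>\bar p$. A supplier that sells $x$ at price $p$ therefore has expected revenue $px-c_i(x)$, where
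$$c_i(x)=\lambda\,\mathbb E[(x-Z_i)^+]=\lambda\int_0^xF_i(t)\,dt .$$

## III. Three-Stage Game-Theoretic Model

**Stage III.** Consumers buy in increasing order of price. Ties are resolved by any rule, possibly random, that respects the offers and serves as much demand as possible. We call a tie *contested* if the demand left to the tied suppliers is positive but smaller than their total offer.

**Stage II.** At price $p>0$, the function $px-c_i(x)$ is maximized at
$$y_i(p)=\inf\{x\ge0:\lambda F_i(x)\ge p\}.$$
This is the weakly dominant quantity of [1, Theorem 1]. Put $y_i(0)=y_i(0^+)$. Following [1, Definition 3], an *equilibrium* is a mixed Nash equilibrium in prices when a bid of $p$ comes with the quantity $y_i(p)$.

Only $a_i(p)=\min\{y_i(p),D\}$ matters for sales. By Assumption 1, $a_i$ is continuous, nondecreasing, and positive on $(0,\bar p]$. If demand $r$ is left to supplier $i$, its revenue is
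$$\phi_i(p,r)=\int_0^p\min\{a_i(s),r^+\}\,ds. \tag{1}$$
Indeed, for $x=\min\{a_i(p),r^+\}$, both (1) and $px-c_i(x)$ equal the area of $\{(t,s):0<t<x,\ \lambda F_i(t)<s<p\}$. The revenue of a supplier that is served first is
$$V_i(p)=\phi_i(p,D)=\int_0^pa_i(s)\,ds. \tag{2}$$
The function $\phi_i$ is continuous, nondecreasing in both arguments, and $\bar p$-Lipschitz in $r$. It is strictly increasing in $p$ when $r>0$, and strictly increasing in $r\in[0,a_i(p)]$ when $p>0$.

If $D\ge\sum_iy_i(\bar p)$, nobody is ever rationed, so bidding $\bar p$ is strictly dominant. If $D\le\sum_{j\ne i}y_j(0)$ for all $i$, bidding zero is an equilibrium. We study the remaining range
$$\min_i\sum_{j\ne i}y_j(0)<D<\sum_iy_i(\bar p). \tag{3}$$
The *competitive price* is $p_0=\inf\{p\ge0:\sum_ia_i(p)>D\}$. Under (3) we have $p_0<\bar p$. If $p_0>0$, then $\sum_ia_i(p_0)=D$.

**Stage I.** Each supplier decides whether to buy storage at cost $C_i$. Its profit is its Stage II revenue minus any storage cost.

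## IV. Equilibrium Analysis of Stage II

### A. Structure of equilibria

Let $P_j$ be the random price of supplier $j$, with CDF $G_j$. If supplier $i$ bids $p$ and wins all ties, it earns
$$U_i(p)=\mathbb E\,\phi_i\Big(p,\ D-\sum_{j\ne i}a_j(P_j)\mathbf 1\{P_j<p\}\Big).$$
In an equilibrium, let $\pi_i$ be the revenue of supplier $i$, and let $\underline p$ be the lowest point of all the supports.

**Lemma 1 (any number of suppliers).** *Under Assumption 1 and (3), every equilibrium satisfies the following.*

1. *$U_i\le\pi_i$ on $[0,\bar p]$, with equality on the support of $G_i$.*
2. *All $\pi_i$ are positive, $\underline p>0$, and $\underline p\ge p_0$.*
3. *Contested ties have probability zero.*
4. *If $p<\bar p$ is in the support of $G_i$, then for every $p'>p$ some rival bids in $[p,p')$ with positive probability.*

**Lemma 2 (two suppliers).** *If moreover $n=2$, then $\underline p<\bar p$, both supports equal $[\underline p,\bar p]$, and $\pi_i=V_i(\underline p)$. Neither supplier has an atom in $(p_0,\bar p)$, and at most one has an atom at $\bar p$.*

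Lemma 2 allows atoms at $p_0$, because a tie at that price is not contested.

### B. The mixed price equilibrium of the duopoly

Let $\{i,j\}=\{1,2\}$. For $p\in(p_0,\bar p]$, define
$$r_j(p)=D-a_j(p),\qquad \Delta_i(p)=V_i(p)-\phi_i(p,r_j(p))=\int_0^p\big(a_i(s)-r_j(p)\big)^+ds>0 .$$
Here $r_j$ is the demand that $j$ leaves, and $\Delta_i$ is the loss to $i$ from being just undercut. We use the same definition of $r_j$ at $p_0$. Let $h_j$ solve
$$\Delta_i(p)h_j(p)=1+\int_p^{\bar p}\big(a_i(p)-r_j(q)\big)h_j(q)\,dq. \tag{4}$$
The kernel lies in $(0,D]$, so the solution is the positive series
$$h_j(p)=\frac1{\Delta_i(p)}\Bigg[1+\sum_{k\ge1}\int_{p=q_0<q_1<\dots<q_k<\bar p}\ \prod_{m=1}^k\frac{a_i(q_{m-1})-r_j(q_m)}{\Delta_i(q_m)}\,dq_1\cdots dq_k\Bigg].$$
The $k$th term of the sum is at most $\big(D\int_p^{\bar p}\Delta_i^{-1}\big)^k/k!$. Thus the series converges locally uniformly and $h_j$ is continuous. Put
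$$T_j(p)=\int_p^{\bar p}h_j,\qquad \Lambda_j(p)=\int_p^{\bar p}r_jh_j ,$$
with the values at $p_0$ defined as limits. Both functions are nonincreasing. Finally, define
$$l=\inf\{p\in(p_0,\bar p]:\ \Lambda_1(p)\le1\text{ and }\Lambda_2(p)\le1\}. \tag{5}$$

**Theorem 1 (all equilibria of the duopoly).** *Let $n=2$, and let Assumption 1 and (3) hold. Then $0<l<\bar p$, and the following hold under every tie-breaking rule.*

*(i) An equilibrium exists, and supplier $i$ earns $V_i(l)$ in every equilibrium.*

*(ii) The equilibria are exactly the pairs of distributions on $[l,\bar p]$ given by*
$$1-G_j(p)=T_j(p)\left[\frac{1-\alpha_j}{T_j(l)}+\omega_j\int_l^p\frac{E_j(q)}{\Delta_i(q)\,T_j(q)^2}\,dq\right],\qquad l\le p<\bar p, \tag{6}$$
*where*
$$\omega_j=(1-\alpha_j)\big(1-\Lambda_j(l)\big)-\alpha_jr_j(l)T_j(l),\qquad E_j(p)=\exp\Big(-\int_l^p\frac{a_i-r_j}{\Delta_i}\Big).$$
*If $l>p_0$, then $\alpha_1=\alpha_2=0$. If $l=p_0$, then $(\alpha_1,\alpha_2)$ is any pair in $[0,1)^2$ with $\min(\omega_1,\omega_2)=0$. The distribution $G_j$ has mass $\alpha_j$ at $l$ and mass $\omega_jE_j(\bar p)$ at $\bar p$.*

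*(iii) The equilibrium is unique if and only if $l>p_0$ or $\Lambda_1(p_0)=\Lambda_2(p_0)=1$. Otherwise there is a continuum of equilibria.*

Equation (4) involves neither the lowest price nor the revenues. To find the equilibrium, one integrates (4) downward from the cap until $\Lambda_1$ or $\Lambda_2$ reaches one, or the price reaches $p_0$.

### C. Uniqueness of the strategies

Call supplier $j$ *regular* if $a_j$ is locally Lipschitz on $(0,\bar p]$. A supplier with storage is regular. So is one whose output has a density that is continuous and positive in the interior of its support.

**Proposition 1 (regularity and uniqueness).** *In the setting of Theorem 1:*

*(i) If at least one supplier is regular, then $l>p_0$ and the equilibrium is unique.*

*(ii) Let $D=\lambda=2$ and $\bar p=65/64$. Let both outputs have the CDF equal to $x/2$ on $[0,1]$ and to $(1+(x-1)^4)/2$ on $[1,2]$. Then there is a continuum of equilibria, and in each of them some supplier has an atom at $l=p_0=1$.*

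Part (ii) shows that the absence of atoms below the cap, asserted in [1, Lemma 1(iii)], needs an extra hypothesis when neither supplier has storage.

### D. Closed forms

Theorem 1 contains both formulas of [1, Theorem 2]. As Appendix A shows, it gives
$$G_j(p)=\int_l^p\frac{l\,a_i}{q^2\,(a_i-r_j(q))}\,dq\ \text{ if $i$ has storage},\qquad G_j(p)=\frac{V_i(p)-V_i(l)}{\Delta_i(p)}\ \text{ if $j$ has storage}. \tag{7}$$
It also gives closed forms without storage.

**Proposition 2 (uniform outputs).** *Let $Z_i$ be uniform on $[0,\lambda s_i]$, with $\max_is_i\bar p\le D<(s_1+s_2)\bar p$. Put*
$$t=(s_1+s_2)p-D,\quad \bar t=(s_1+s_2)\bar p-D,\quad z=\bar t/t,\quad \theta_i=\frac{s_i}{s_1+s_2},\quad \kappa=\sqrt{1+4\theta_1\theta_2}.$$
*Then*
$$T_j=\frac{4\theta_i}{\kappa\bar t}\,z^{\theta_i+1/2}\sinh\Big(\frac\kappa2\ln z\Big),\qquad \Lambda_j=1+a_iT_j+\Delta_i\frac{dT_j}{dp}.$$

## V. Equilibrium Analysis of Stage I

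Zhao et al. note that identical suppliers always have a pure storage-investment equilibrium, and they leave the heterogeneous case open. In that case existence can fail.

**Proposition 3 (no pure storage-investment equilibrium).** *Let $\bar p=1$, $\lambda=7/5$ and $D=4$ in every hour. Let $X_1$ have density $5/7$ on $[0,1]$ and $1/91$ on $(1,27]$, and let $X_2$ be uniform on $[0,21/5]$. Then each subgame has a unique equilibrium, with the following revenues.*

| | Supplier 2 invests | Supplier 2 does not invest |
|---|---|---|
| Supplier 1 invests | $(1.9,\ 0.9975)$ | $(2,\ 0.375)$ |
| Supplier 1 does not invest | $(0.5,\ 2.1)$ | $(0.5,\ 1.5)$ |

*If $1.4<C_1<1.5$ and $0.6<C_2<0.6225$, there is no pure storage-investment equilibrium.*

All entries are exact. At these costs, supplier 1 wants storage only if its rival has none, while supplier 2 wants storage only if its rival has it.

## VI. Extensions: The Oligopoly Model

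### A. Identical suppliers

Let all $Z_i$ have the same distribution, and drop the subscript $i$. The construction uses price quantiles. Let $\xi_1,\dots,\xi_{n-1}$ be independent and uniform on $[0,1]$. For a nondecreasing function $x:[0,1]\to[0,\bar p]$, put
$$\Psi(p,u;x)=\mathbb E\,\phi\Big(p,\ D-\sum_{j=1}^{n-1}a(x(\xi_j))\mathbf 1\{\xi_j<u\}\Big).$$
For a trial lowest price $b\in(0,\bar p]$, define
$$x^0\equiv b,\qquad x^{k+1}(u)=\max\{p\in[b,\bar p]:\Psi(p,u;x^k)\le V(b)\}. \tag{8}$$

**Theorem 2 (unique equilibrium of the oligopoly).** *Consider $n\ge2$ identical regular suppliers under Assumption 1 and (3).*

*(i) Under every tie-breaking rule there is exactly one equilibrium, and it does not depend on the rule. All suppliers use the same atomless distribution $G$, whose support is an interval $[l,\bar p]$. Each earns $V(l)$, and*
$$(n-1)\,a(l)<D<n\,a(l). \tag{9}$$

*(ii) The iterates (8) increase to a limit $x_b$. The function $\Gamma(b)=\Psi(\bar p,1;x_b)-V(b)$ is strictly decreasing, its unique zero is $l$, and $x_l=G^{-1}$.*

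The lowest price can therefore be located by bisection on $\Gamma$. The bounds (9) are an $n$-supplier counterpart of [1, Proposition 4].

### B. When randomness and penalties benefit suppliers

Suppose every $X_i$ has the same density $f$, which is continuous and positive on $(0,\bar X)$ and zero elsewhere. Let $F$ be its CDF, $\mu$ its mean, and $M(x)=\int_0^xtf(t)\,dt$. Let $\pi^0(D)$ be the equilibrium revenue when nobody has storage. When everybody has storage, the revenue is
$$\pi^1(D)=\bar p\min\{\mu,(D-(n-1)\mu)^+\},$$
where, as in [1], we use the zero-price equilibrium for $D\le(n-1)\mu$.

**Corollary 1 (demand threshold and penalty).** *Under these assumptions:*

*(i) There is $D^*\in((n-1)\mu,n\mu)$ such that $\pi^0(D)>\pi^1(D)$ for $0<D<D^*$ and $\pi^0(D)<\pi^1(D)$ for $D>D^*$.*

*(ii) If $\lambda F(D/n)<\bar p$, then*
$$\lambda M(D/n)<\pi^0(D)<\lambda M\big(D/(n-1)\big).$$
*Hence raising the penalty to any $\lambda'\ge\lambda M(D/(n-1))/M(D/n)$ with $\lambda'F(D/n)<\bar p$ strictly raises revenue.*

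In [1], randomness is proved to be beneficial when storage drives revenues to zero. Part (i) shows that the benefit extends strictly beyond that range and ends at a single threshold.

### C. Unequal suppliers

Uniqueness does not extend to three regular suppliers that are not all identical. The following example adapts a phenomenon found by Hirata [6] for fixed capacities.

Let $D=2$, $\bar p=1$, $a_1(p)=a_2(p)=p$, $a_3\equiv2$ and $l=\sqrt2-1$. Let $G_3(p)=1-l^2/p^2$ on $[l,1)$, with the remaining mass at $1$. Let $G_1$ and $G_2$ have any two probability densities on $[l,1]$ that sum to $2l/p^3$, a function of total mass two. Then $U_1=U_2=l^2/2$ and $U_3=2l$ on $[l,1]$, and lower prices earn less. Every such profile is an equilibrium.

## VII. Conclusion

Under Assumption 1 and in the demand range (3), we have solved the bidding game of [1] for any two suppliers and for any number of identical regular suppliers. In both cases revenues are unique and can be computed from the output distributions. We have also shown that unequal suppliers may have to randomize their investment decisions. Markets with three or more unequal suppliers, including those in which only some suppliers own storage, remain unsolved.

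## Appendix A: Proofs of Stage II

### A. Proof of Lemma 1

1) By dominated convergence, $U_i$ is left-continuous and $U_i(p^+)\le U_i(p)$. Hence it is upper semicontinuous. It equals the actual payoff except at the countably many atoms of rivals. Left-continuity and $U_i(0)=0$ then give $U_i\le\pi_i$ everywhere. The actual payoff never exceeds $U_i$, so $U_i(P_i)=\pi_i$ almost surely. The set $\{U_i\ge\pi_i\}$ is closed, so it contains the support.

2) By (3), there are $k$ and $\varepsilon>0$ with $\sum_{j\ne k}a_j(\varepsilon)<D$. Thus $\pi_k\ge U_k(\varepsilon)>0$, and $0$ is not in the support of $G_k$. Any other supplier that bids a positive price below both $\varepsilon$ and that support faces positive demand. So all revenues are positive and $\underline p>0$. On $[0,p_0]$ we have $U_i=V_i$, which is strictly increasing. Hence $\underline p\ge p_0$.

3) By part 1, each supplier almost surely earns what it would earn by winning all ties. Prices are positive, so a supplier tied at $p$ with remaining demand $R>0$ must sell $\min\{a_i(p),R\}$. In a contested tie these amounts sum to more than $R$, which is impossible.

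4) We may assume $p'\le\bar p$. If no rival bids in $[p,p')$, the remaining demand has the same law at $p'$ as at $p$. It is positive with positive probability because $U_i(p)>0$. Then $U_i(p')>U_i(p)=\pi_i$, a contradiction. ∎

### B. Proof of Lemma 2

A common atom above $p_0$ would produce a contested tie. Hence at most one supplier has an atom at $\bar p$, and $\underline p<\bar p$. By Lemma 1(4), the supports agree below $\bar p$. Thus $\pi_i=U_i(\underline p)=V_i(\underline p)$.

Suppose $j$ has an atom of mass $\alpha$ at $p\in(p_0,\bar p)$. Then $i$ has no atom at $p$, and $U_i(p^+)=U_i(p)-\alpha\Delta_i(p)<\pi_i$. So $i$ puts no mass on some interval $[p,p')$. This contradicts Lemma 1(4) for $j$.

By Lemma 1(4), every support point in $(p_0,\bar p)$ is therefore a limit of support points from the right. The same holds for $p_0$ if $\underline p=p_0$. Indeed, if $G_j$ had no mass on $(p_0,p')$, then $U_i(p')\ge\phi_i(p',a_i(p_0))>V_i(p_0)=\pi_i$. Since the supports are closed, they equal $[\underline p,\bar p]$. ∎

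### C. Proof of Theorem 1

**Step 1: properties of $l$.** The functions $\Lambda_j$ are continuous on $(p_0,\bar p]$ and vanish at $\bar p$, so $l<\bar p$. If $p_0=0$, then (3) gives a $j$ with $r_j(0)>0$. Since $h_j\ge1/\Delta_i\ge1/(pD)$, we get $\Lambda_j(0)=\infty$. So $l>0$ in all cases.

If $l>p_0$, continuity gives $\max_j\Lambda_j(l)=1$. If $l=p_0$, then $\Lambda_j(p_0)\le1$ and $r_j(p_0)=a_i(p_0)>0$. In either case $h_j$ and $1/\Delta_i$ are integrable on $[l,\bar p]$, so (6) is well defined.

**Step 2: indifference is a linear system.** Let $G_j$ be supported in $[b,\bar p]$, with $b\ge p_0$ and $b>0$, and continuous on $(b,\bar p)$. Put $H=1-G_j$ and $B(p)=\int_{[b,p]}r_j\,dG_j$. For $b\le q\le p$ we have $r_j(q)\le a_i(q)\le a_i(p)$. So on $(b,\bar p)$,
$$U_i(p)=H(p)V_i(p)+pB(p)-\int_{[b,p]}c_i(r_j(q))\,dG_j(q).$$
Taking Stieltjes differentials gives $dU_i=(a_iH+B)\,dp-\Delta_i\,dG_j$. Therefore $U_i$ is constant on $(b,\bar p)$ if and only if $(H,B)$ is continuously differentiable there and
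$$H'=-\frac{a_iH+B}{\Delta_i},\qquad B'=r_j\,\frac{a_iH+B}{\Delta_i}. \tag{10}$$
Equation (4) reads $\Delta_ih_j=a_iT_j+1-\Lambda_j$. Hence $(T_j,1-\Lambda_j)$ solves (10).

For any solution $(H,B)$, let $W=H(1-\Lambda_j)-BT_j$. Direct differentiation, together with $T_j(\bar p)=\Lambda_j(\bar p)=0$, gives
$$W'=-\frac{a_i-r_j}{\Delta_i}\,W,\qquad \Big(\frac H{T_j}\Big)'=\frac{W}{\Delta_iT_j^2},\qquad W(\bar p^-)=H(\bar p^-). \tag{11}$$
Thus $W$ has constant sign, and its final value is the mass of $G_j$ at the cap.

**Step 3: necessity.** Take any equilibrium. By Lemmas 1 and 2, Step 2 applies to both suppliers with $b=\underline p$. The resulting functions $W_1,W_2$ are nonnegative. At least one vanishes identically, because at most one supplier has an atom at the cap.

On $(\underline p,\bar p)$ we have $H>0$ and $B\ge0$, so $W_j\ge0$ forces $\Lambda_j\le1$. Hence $l\le\underline p$. If $\underline p=p_0$, this gives $l=\underline p$.

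If $\underline p>p_0$, there are no atoms at $\underline p$, so $W_j(\underline p)=1-\Lambda_j(\underline p)$. Thus $\Lambda_j(\underline p)=1$ for some $j$. Since $r_j$ is nonincreasing, this implies $r_j(\underline p)>0$, and then $\Lambda_j>1$ on $(p_0,\underline p)$. Again $l=\underline p$.

Let $\alpha_j<1$ be the mass of $G_j$ at $l$. Then
$$H(l)=1-\alpha_j,\qquad B(l)=\alpha_jr_j(l), \tag{12}$$
so $W_j(l)=\omega_j$ and $\min(\omega_1,\omega_2)=0$. Integrating (11) gives $W_j=\omega_jE_j$ and then (6). Revenues are $V_i(l)$ by Lemma 2.

**Step 4: sufficiency.** Take $(\alpha_1,\alpha_2)$ as in the theorem. By Step 1, $\min(\omega_1,\omega_2)=0$ also holds when $l>p_0$. The coefficients of (10) are integrable on $[l,\bar p]$, so (10) has a solution with initial values (12).

By (11), $H$ equals the right side of (6), which is positive on $[l,\bar p)$. Then $B'\ge(r_j/\Delta_i)B$ and $B(l)\ge0$ give $B\ge0$, and so $H'<0$. Thus $G_j=1-H$, completed by the mass $\omega_jE_j(\bar p)$ at the cap, is a distribution. Moreover $B(p)=\int_{[l,p]}r_j\,dG_j$.

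By Step 2 and left-continuity, $U_i$ is constant on $(l,\bar p]$. The constant is $V_i(l)$, because $\alpha_j>0$ only when $r_j(l)=a_i(l)$. On $[0,l]$ we have $U_i=V_i\le V_i(l)$. So no bid earns more than $V_i(l)$. A tie can have positive probability only at $p_0$, where it is not contested. Hence each supplier earns exactly $V_i(l)$, and the pair is an equilibrium.

**Step 5: counting.** If $l>p_0$, there is exactly one admissible pair. If $l=p_0$, then $\omega_j$ is affine and strictly decreasing in $\alpha_j$, with a zero $\bar\alpha_j\in[0,1)$. The admissible pairs are those in $[0,\bar\alpha_1]\times[0,\bar\alpha_2]$ with $\alpha_j=\bar\alpha_j$ for some $j$. This set is a single point exactly when $\bar\alpha_1=\bar\alpha_2=0$, that is, when $\Lambda_1(p_0)=\Lambda_2(p_0)=1$. Otherwise it is a continuum. ∎

### D. Proof of Proposition 1

(i) Since $l>0$, we may assume $p_0>0$. Let $j$ be regular. We have $r_j(p)=a_i(p_0)-(a_j(p)-a_j(p_0))$, so
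$$\Delta_i(p)\le D(p-p_0)+\bar p\,\big(a_j(p)-a_j(p_0)\big)=O(p-p_0).$$
As $h_j\ge1/\Delta_i$ and $r_j(p_0)>0$, we get $\Lambda_j(p_0)=\infty$. Thus $l>p_0$.

(ii) Here $a(p)=p$ for $p\le1$ and $a(1+t)=1+t^{1/4}$, so $p_0=1$. With $r=1-t^{1/4}$,
$$\Delta(1+t)\ge\int_r^1(s-r)\,ds=\frac{\sqrt t}2 .$$
Hence $\int_1^{\bar p}\Delta^{-1}\le1/2$. The kernel in (4) is at most $2\cdot64^{-1/4}<1$, so $-T'\le(1+T)/\Delta$. Since $r\le1$, it follows that $\Lambda(1)\le T(1)\le e^{1/2}-1<1$. So $l=p_0$ and $\bar\alpha_1=\bar\alpha_2>0$, and Step 5 gives the claim. ∎

### E. Proof of (7) and Proposition 2

If either supplier has storage, then $\alpha_1=\alpha_2=0$ by Proposition 1.

If $i$ has storage, then $a_i$ is constant and $\Delta_i=p(a_i-r_j)$. By (10), the function $Q=a_iH+B$ satisfies $Q'=-Q/p$ and $Q(l)=a_i$. So $G_j'=Q/\Delta_i=la_i/(p\Delta_i)$, which is the first formula in (7). The same computation for $(T_j,1-\Lambda_j)$ gives
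$$h_j(p)=\frac{\bar p}{p^2\,(a_i-r_j(p))}. \tag{13}$$
If $j$ has storage, then $r_j$ is constant and $U_i=V_i-G_j\Delta_i$ on $[l,\bar p)$. This gives the second formula.

For Proposition 2, we have $a_i=s_ip$, $a_i-r_j=t$ and $\Delta_i=t^2/(2s_i)$. Let $Q=\Delta_ih_j=a_iT_j+1-\Lambda_j$, and let a dot denote $d/dt$. Then $Q=-t^2\dot T_j/(2\theta_i)$ and $\dot Q=\theta_iT_j+t\dot T_j$. Eliminating $Q$ gives the Euler equation
$$t^2\ddot T_j+2(1+\theta_i)\,t\,\dot T_j+2\theta_i^2T_j=0 .$$
Its solutions are spanned by $z^{\theta_i+1/2\pm\kappa/2}$. The conditions $T_j=0$ and $Q=1$ at $t=\bar t$ give the stated formula. ∎

## Appendix B: Proofs of Stage I

**Proof of Proposition 3.** Without storage, $a_1(p)=p$ and $a_2(p)=3p$. The means are $61/14>4$ and $2.1$, so storage gives $a_1\equiv4$ and $a_2\equiv2.1$.

If supplier 1 has no storage, the total offer never exceeds $D$. Both suppliers bid the cap and earn $V_i(1)$. This gives the second row of the table.

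If supplier 1 has storage, then (3) holds, and the equilibrium is unique by Proposition 1. We have $r_1=0$, so $\Lambda_1=0$. By (13),
$$\Lambda_2(p)=\int_p^1\frac{4-a_2(q)}{q^2a_2(q)}\,dq .$$
For $a_2(q)=3q$, this equals $\frac23(p^{-2}-1)-(p^{-1}-1)$. Thus $l=1/2$, and the revenues are $(4l,\ 3l^2/2)=(2,\ 0.375)$. For $a_2\equiv2.1$, it equals $\frac{19}{21}(p^{-1}-1)$. Thus $l=0.475$, and the revenues are $(4l,\ 2.1\,l)=(1.9,\ 0.9975)$.

Storage raises supplier 1's revenue by $1.5$ if its rival does not invest, and by $1.4$ if it does. For supplier 2 the corresponding gains are $0.6$ and $0.6225$. At the stated costs, supplier 1 strictly prefers to differ from its rival and supplier 2 strictly prefers to match it. No pure profile satisfies both. ∎

## Appendix C: Proofs for the Oligopoly Model

### A. Two comparison lemmas

Suppose $l\in(0,\bar p)$ satisfies (9). Fix $\varepsilon\in(0,\bar p-l]$ with $(n-1)a(l+\varepsilon)<D$, and let
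$$\delta=V(l)-\phi\big(l,D-(n-1)a(l)\big)>0 .$$
If $n-2$ suppliers bid in $[l,l+\varepsilon]$, the demand $R$ they leave satisfies
$$a(l)\le R\le D-(n-2)a(l)<2a(l),\qquad \phi(p,R)-\phi(p,R-a(l))\ge\delta\quad\text{for }p\ge l. \tag{14}$$
The last inequality holds at $p=l$, and its left side is nondecreasing in $p$ by (1).

**Lemma 3 (maximum principle).** *Fix strategies for $n-2$ rivals, each with lowest support point $l$. Let $U(p;G)$ be a supplier's revenue when it wins all ties and its remaining rival uses $G$. There is $\gamma\in(0,1]$ with the following property. Let $G,\tilde G$ be supported in $[l,\bar p]$, and suppose $J(p)=G(p^-)-\tilde G(p^-)$ has supremum $m>0$ on $[l,\bar p]$. Then*
$$J(p)>(1-\gamma)m\quad\Longrightarrow\quad U(p;G)<U(p;\tilde G).$$

*Proof.* Let $R(p)$ be $D$ minus the offers of those fixed rivals that bid below $p$. Put
$$K(p,q)=\mathbb E\big[\phi(p,R(p))-\phi(p,R(p)-a(q))\big],$$
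which is continuous and nondecreasing in $q$. For $p>l$, let $\rho(p)>0$ be the probability that all fixed rivals bid below $p$. For $n=2$, set $\rho=1$.

Let $l<p\le l+\varepsilon$. By (14), $K(p,l)\ge\delta\rho(p)$. If some fixed rival does not bid below $p$, then $R(p)-a(p)\ge D-(n-2)a(p)>a(p)$, and the integrand of $K(p,p)$ vanishes. So $K(p,p)\le V(\bar p)\rho(p)$.

For $p>l+\varepsilon$, we have $K(p,l)\ge\delta\rho(l+\varepsilon)$ and $K(p,p)\le V(\bar p)$. With $\gamma=\delta\rho(l+\varepsilon)/V(\bar p)$, it follows that
$$K(p,l)\ge\gamma K(p,p)>0\qquad\text{for all }p>l .$$

Now let $J(p)>(1-\gamma)m$. Then $p>l$, because $J(l)=0$. Integration by parts gives
$$\begin{aligned}U(p;\tilde G)-U(p;G)&=\int_{[l,p)}K(p,q)\,d(G-\tilde G)(q)\\&=K(p,p)J(p)-\int_l^pJ(q)\,d_qK(p,q)\\&\ge K(p,p)J(p)-m\big(K(p,p)-K(p,l)\big)\\&\ge K(p,p)\big(J(p)-(1-\gamma)m\big)>0 .\end{aligned}$$
∎

Write $U^G$ for a supplier's function $U_i$ when all its rivals use $G$. Let $G$ and $\tilde G$ be atomless, with lowest support point $l$. Switching the rivals from $\tilde G$ to $G$ one at a time and applying Lemma 3 at each switch, we obtain
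$$G-\tilde G\text{ attains a positive maximum at }p\quad\Longrightarrow\quad U^G(p)<U^{\tilde G}(p). \tag{15}$$

**Lemma 4 (first crossing).** *Let $G,\tilde G$ be atomless with supports $[l,\bar p]$ and $[\tilde l,\bar p]$, where $l<\tilde l$. There are $p\in[\tilde l,\bar p]$ and a coupling $P\sim G$, $\tilde P\sim\tilde G$ such that the events $\{P<p\}$ and $\{\tilde P<p\}$ coincide, and $P\le\tilde P$ on them.*

*Proof.* Let $p$ be the first point of $[\tilde l,\bar p]$ at which $G=\tilde G$. It exists because both equal one at $\bar p$. Then $G\ge\tilde G$ on $[0,p]$. Take $P=G^{-1}(\xi)$ and $\tilde P=\tilde G^{-1}(\xi)$ with $\xi$ uniform. ∎

### B. Proof of Theorem 2

In Steps 1–4 we fix any tie-breaking rule and any equilibrium, and write $l=\underline p$.

**Step 1: $na(l)>D$.** It suffices to exclude $l=p_0$. In that case $p_0>0$, $na(p_0)=D$, and some supplier $i$ earns $V(p_0)$.

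Let $\eta(p)$ be the probability that some rival of $i$ bids in $(p_0,p)$. It tends to zero as $p\downarrow p_0$. If no rival bids there, the demand left to $i$ at price $p$ is at least $a(p_0)$. In any event it is at least $a(p_0)-(n-1)(a(p)-a(p_0))$. By regularity,
$$U_i(p)\ge\phi(p,a(p_0))-\eta(p)\,\bar p\,(n-1)\big(a(p)-a(p_0)\big)=V(p_0)+(p-p_0)a(p_0)-o(p-p_0).$$
This exceeds $V(p_0)$ for $p$ close to $p_0$, a contradiction.

**Step 2: $(n-1)a(l)<D$, and all supports start at $l$.** Let $v$ be the highest point of the supports, and let $A$ be the set of suppliers with an atom at $v$.

Suppose $|A|\ge2$. The suppliers outside $A$ almost surely bid below $v$, and by Step 1 they leave a demand $R<|A|a(v)$. Since revenues are positive, $R>0$ with positive probability. A contested tie then has positive probability, contradicting Lemma 1. So $|A|\le1$, and in particular $l<\bar p$.

Choose $i$ with $v$ in its support and $A\subseteq\{i\}$. All its rivals almost surely bid below $v$, so $U_i(v)>0$ implies $(n-1)a(l)<D$. This proves (9).

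Now take a supplier $i$ whose support contains $l$, so that $\pi_i=V(l)$. If some rival's support started above $l$, then at most $n-2$ rivals could undercut a price $p$ slightly above $l$. By (9) and continuity, $U_i(p)=V(p)>\pi_i$, a contradiction. Thus all supports start at $l$, and everyone earns $V(l)$.

**Step 3: symmetry.** Suppose $J(p)=G_i(p^-)-G_j(p^-)$ has supremum $m>0$. Apply Lemma 3 with the other $n-2$ suppliers as the fixed rivals, and choose $p'$ with $J(p')>(1-\gamma)m$.

Since $G_j(p'^-)<1$, the support of $G_j$ has a smallest point $p\ge p'$. Then $G_j(p^-)=G_j(p'^-)$, so $J(p)\ge J(p')$. Lemma 3 gives
$$V(l)=U_j(p)=U(p;G_i)<U(p;G_j)=U_i(p)\le V(l),$$
a contradiction. Exchanging $i$ and $j$ shows that all suppliers use the same distribution $G$.

**Step 4: no atoms or gaps.** An atom at $l$ would produce a contested tie among all suppliers. Suppose there is an atom at $p>l$. With positive probability, two suppliers bid $p$ and the others bid below $\min\{p,l+\varepsilon\}$. By (14), this tie is contested. So $G$ is atomless, and Lemma 1(4) shows that its support is $[l,\bar p]$.

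**Step 5: uniqueness.** Let $G$ and $\tilde G$ be equilibria, possibly under different tie-breaking rules, with lowest prices $l\le\tilde l$. If $l<\tilde l$, couple each rival independently as in Lemma 4. At the crossing price $p$, rivals using $G$ leave at least as much demand as rivals using $\tilde G$. So
$$V(l)=U^G(p)\ge U^{\tilde G}(p)=V(\tilde l),$$
which is false. Hence $l=\tilde l$, and $U^G=U^{\tilde G}$ on $[l,\bar p]$. By (15), neither $G-\tilde G$ nor $\tilde G-G$ has a positive maximum. Thus $G=\tilde G$.

**Step 6: existence.** We use the following theorem of Simon and Zame [14]. Suppose finitely many players have compact metric strategy spaces, and the payoff correspondence is bounded and upper hemicontinuous, with nonempty compact convex values. Then some Borel selection from it defines a game that has a mixed Nash equilibrium.

To each price vector, assign the convex hull of the revenue vectors of all service orders in which prices are nondecreasing. Revenues under a fixed order are continuous in the prices, and each order is admissible on a closed set. So the hypotheses hold.

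A selection amounts to a lottery over admissible orders, which is a tie-breaking rule. The equilibrium under this rule is atomless by Step 4, and it satisfies $U_i\le\pi_i$ by Lemma 1. It is therefore an equilibrium under every rule. This proves (i).

**Step 7: the iteration.** The function $\Psi$ is nondecreasing in $p$ and nonincreasing in $u$ and $x$. By induction, $x^k(u)$ is nondecreasing in $k$, $u$ and $b$. So $x_b$ exists, and $\Gamma$ is strictly decreasing because $V$ is strictly increasing.

Let $b=l$ and $x^*=G^{-1}$. Then $\Psi(x^*(u),u;x^*)=V(l)>0$. Since $\Psi$ is strictly increasing in $p$ wherever it is positive, $x^*$ is a fixed point of (8). Hence $x^k\le x^*$ and $\Psi(\bar p,u;x^k)\ge V(l)$, so the constraint in (8) binds. Passing to the limit, $x=x_l$ satisfies
$$l\le x\le x^*,\qquad \Psi(x(u),u;x)=V(l)\quad\text{for all }u. \tag{16}$$

Let $u<u'$. With positive probability, $\xi_1\in[u,u')$ and $\xi_j<\min\{u',G(l+\varepsilon)\}$ for all $j\ge2$. Applying (14) on this event gives $\Psi(p,u';x)<\Psi(p,u;x)$ for every $p\ge l$. By (16), $x$ is strictly increasing.

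The law $\hat G$ of $x(\xi_1)$ is therefore atomless. It has lowest support point $l$ and satisfies $\hat G\ge G$. By (16) and continuity, $U^{\hat G}=V(l)$ on its support.

If $\hat G\ne G$, then $\hat G-G$ attains a positive maximum at some $p\in(l,\bar p)$. This point lies in the support of $\hat G$, because $G$ is strictly increasing. Then (15) gives $U^{\hat G}(p)<U^G(p)=V(l)$, a contradiction. Hence $\hat G=G$. As $x$ is monotone and $x^*$ is continuous, (16) yields $x=x^*$ and $\Gamma(l)=0$. ∎

### C. Proof of Corollary 1

Without storage, $y(p)=F^{-1}(p/\lambda)$ is strictly increasing and locally Lipschitz on $(0,\bar p]$, and $y(0)=0$. So Theorem 2 applies whenever $D<ny(\bar p)$, that is, whenever $\lambda F(D/n)<\bar p$. The formula for $\pi^1$ on $((n-1)\mu,n\mu)$ follows from Theorem 2 by evaluating $U_i$ at the cap.

(ii) By (9), $D/n<y(l)<D/(n-1)$. Also $\pi^0(D)=\int_0^ly=\lambda M(y(l))$. This gives the bounds. Comparing the upper bound at $\lambda$ with the lower bound at $\lambda'$ gives the last claim.

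(i) We first show that, for $d>0$,
$$\pi^0(D+d)<\pi^0(D)+\bar pd . \tag{17}$$
Let $\psi(p,r)=\int_0^p\min\{y(s),r^+\}\,ds$. This is the revenue at remaining demand $r$, whatever the total demand. Since $y(0^+)=0$,
$$\psi(p,r+d)<\psi(p,r)+\bar pd\qquad\text{for all }p\in[0,\bar p]\text{ and all }r. \tag{18}$$

If $D+d\ge ny(\bar p)$, put $r=D-(n-1)y(\bar p)$. Then $\pi^0(D+d)=\psi(\bar p,r+d)$, while bidding the cap guarantees $\pi^0(D)\ge\psi(\bar p,r)$. So (18) gives (17).

Otherwise, let $l$ and $\tilde l$ be the lowest equilibrium prices at demands $D$ and $D+d$. If $\tilde l\le l$, then $\pi^0(D+d)\le\psi(l,D+d)$, and (18) again gives (17). If $\tilde l>l$, couple the rivals by Lemma 4. At the crossing price, the remaining demand in the larger market exceeds that in the smaller by at most $d$. Taking expectations in (18) gives (17).

By (17), $\pi^0-\pi^1$ is strictly decreasing on $[(n-1)\mu,n\mu]$. Moreover, for every $D>0$,
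$$0<\lambda M\big(\min\{D/n,y(\bar p)\}\big)\le\pi^0(D)\le\int_0^{\bar p}y(s)\,ds<\bar p\mu .$$
The last inequality holds because $F^{-1}(s/\lambda)$ is strictly increasing with average $\mu$ over $[0,\lambda]$, and $\bar p<\lambda$. Thus $\pi^0-\pi^1$ is positive for all $D$ up to a point beyond $(n-1)\mu$, and negative for all $D$ from a point before $n\mu$. Strict monotonicity in between gives the threshold $D^*$. ∎

## References

[1] D. Zhao, H. Wang, J. Huang, and X. Lin, "Storage or no storage: Duopoly competition between renewable energy suppliers in a local energy market," *IEEE J. Sel. Areas Commun.*, vol. 38, no. 1, 2020. Numbering follows arXiv:1910.02744.

[2] D. Zhao, A. Botterud, and M. Ilic, "Uniform pricing vs pay as bid in 100%-renewables electricity markets: A game-theoretical analysis," in *Proc. ACM e-Energy*, 2023. arXiv:2305.12309.

[3] M. J. Osborne and C. Pitchik, "Price competition in a capacity-constrained duopoly," *J. Econ. Theory*, vol. 38, 1986.

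[4] D. Acemoglu, K. Bimpikis, and A. Ozdaglar, "Price and capacity competition," *Games Econ. Behav.*, vol. 66, 2009.

[5] X. Vives, "Rationing rules and Bertrand–Edgeworth equilibria in large markets," *Econ. Lett.*, vol. 21, 1986.

[6] D. Hirata, "Bertrand–Edgeworth equilibrium in oligopoly," MPRA Paper 7946, 2008.

[7] M. A. De Francesco and N. Salvadori, "Bertrand–Edgeworth competition in an almost symmetric oligopoly," MPRA Paper 24228, 2010.

[8] B. Allen and M. Hellwig, "Bertrand–Edgeworth duopoly with proportional residual demand," *Int. Econ. Rev.*, vol. 34, 1993.

[9] H. Dixon, "The existence of mixed-strategy equilibria in a price-setting oligopoly with convex costs," *Econ. Lett.*, vol. 16, 1984.

[10] E. Maskin, "The existence of equilibrium with price-setting firms," *Amer. Econ. Rev.*, vol. 76, 1986.

[11] Y. Yoshida, "Bertrand–Edgeworth price competition with strictly convex cost functions," working paper.

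[12] B. A. Allison and J. J. Lepore, "A general model of Bertrand–Edgeworth duopoly," *Games*, vol. 16, 2025.

[13] M. Betto and M. W. Thomas, "Asymmetric all-pay auctions with spillovers," *Theor. Econ.*, vol. 19, pp. 169–206, 2024.

[14] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, vol. 58, pp. 861–872, 1990.
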